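\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\btau}{\boldsymbol\tau}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Pareto Aggregation of Quantile Preferences\\ in L\'evy Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When every risky act is available, the Pareto principle forbids a committee of quantile maximizers to put weight on a level that no member holds. When returns are elliptical, it does not. This paper finds the boundary between these cases among L\'evy markets. The committee chooses a deterministic long--short trading schedule of any finite length, and gains need only have a moment of some positive order. Pareto confines every finite social spectrum to the members' levels, for every committee, if and only if the characteristic exponent is not a finite sum of powers times logarithms. In symmetric markets this holds up to a term that is symmetric about the median. Outside the exceptional class, a Paretian representative quantile is a dictator unless it is the median of a symmetric market. Every heterogeneous committee has a nondictatorial representative exactly when all payoffs are, up to shifts, symmetric stable with a common index.
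\end{abstract}

\section{Introduction}
\label{sec:introduction}

The members of an investment board may agree on the distribution of returns and still disagree about which part of it matters. One watches the one percent value-at-risk, another the ten percent value-at-risk, and a third the median. The board would like to settle the matter by writing one compromise level, or a short weighted list of levels, into its mandate.

\citet{Nguyen2026} shows that whether this respects unanimity depends on the available acts. If all bounded acts are available, a weighted average of quantiles is Paretian only when it uses levels held by members. It cannot use any other level, which Nguyen calls a phantom level. If returns are elliptical, every weighted average of the members' quantiles equals one intermediate quantile. That paper closes by asking when such a reduction survives without ellipticity, and when the members' own levels are indispensable.

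Neither result covers the usual models with jumps or heavy tails. The impossibility argument bends a quantile function at one level while holding it fixed at the others. An investor has no direct way to do this. She can only scale, reverse and combine the risks on offer, and each of these operations moves all quantiles together. It is also not enough to observe that payoffs have different shapes. A given committee needs only one relation among finitely many quantiles, and such a relation might hold while the rest of the distribution varies.

We answer the question for L\'evy markets with short sales and deterministic trading schedules of any finite length. The only integrability assumption is a moment of some positive order, so the variance and even the mean may be infinite. Call a market \emph{power-sum} if its characteristic exponent, along rays, is a combination of finitely many functions $t^s(\log t)^k$. Brownian motions, stable processes and their independent finite sums are examples.

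The main result is a dichotomy. If the market is not power-sum, Nguyen's support condition for weak Pareto holds for every committee and every finite spectrum. The only adjustment is for the identity $Q_u+Q_{1-u}=2Q_{1/2}$ in symmetric markets. If the market is power-sum, there is a committee for which every level can receive positive weight without violating Pareto.

Three consequences follow. First, among these markets with finite variance, any jump component rules out a compromise representative, apart from the median of a symmetric market. Second, outside the power-sum class, distinct downside levels can produce any profile of strict rankings on a suitable finite menu. Third, a common shape is not necessary for compromise. The sum of independent Brownian and Cauchy processes admits nondictatorial representatives away from the median for some committees, although other committees have no nondictatorial representative.

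Section~\ref{sec:setup} describes the market and the quantile vectors it can produce. Section~\ref{sec:results} states the two halves of the dichotomy. Section~\ref{sec:applications} applies them to standard return models, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\subsection{Related literature}

The first strand is quantile preferences and their aggregation. The preferences go back to \citet{Manski1988}, with foundations in \citet{Chambers2009} and \citet{Rostek2010} and a dynamic theory in \citet{deCastroGalvao2019}. \citet{CaragiannisFrankRoy2025} study randomized social choice with such agents. The closest work is \citet{Nguyen2026}, from which we take the aggregation problem and the support condition. Once the domain is known to be rich, the passage to linear weights is the separation argument familiar from the theorem of \citet{Harsanyi1955}. The work here is to decide when a market is rich.

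The second strand characterizes return distributions under which portfolio choice simplifies. It includes \citet{Fama1965} for stable returns, \citet{Chamberlain1983} and \citet{OwenRabinovitch1983} for elliptical returns, and \citet{Framstad2026} for selection from elliptical laws. \citet{Eaton1981} and \citet{Koldobsky2009} study random vectors whose linear combinations share one shape. These results restrict entire payoff distributions, or the choices of a large class of investors. Our hypothesis is the unanimity of a single committee. \citet{LiuMao2026} obtain rigidity results for L\'evy processes from a different requirement, stochastic dominance under diversification.

The third strand supplies the tools. Sums of complex powers appear in Linnik's theory of identically distributed linear forms \citep{KaganLinnikRao1973}, and related multiplicative convolution equations appear in \citet{JacobsenEtAl2009}. As in that literature, we study such an equation through the zeros of a Mellin transform. We use the transform of \citet{Carleman1944} and a weighting device of \citet{Patterson1976}. The new steps are to extract the equation from a dependence among quantiles, and to show that its real solution space is finite dimensional for every choice of levels.

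\section{Market model}
\label{sec:setup}

\subsection{Quantile preferences and social spectra}

For $u\in(0,1)$, let $Q_u[X]=\inf\{x:\mathbb P(X\le x)\ge u\}$. Member $i$ of a committee ranks acts by $Q_{\tau_i}$. The profile is $\btau=(\tau_1,\dots,\tau_n)\in(0,1)^n$, and $T(\btau)$ is the set of its entries. A \emph{spectrum} is a probability measure $\mu$ with compact support in $(0,1)$. It defines the social evaluation
\[
 W_\mu(X)=\int Q_u[X]\,d\mu(u).
\]
A spectrum is \emph{finite} if its support is finite. The case $\mu=\delta_{\tau_0}$ is a \emph{representative quantile}, which is \emph{dictatorial} if $\tau_0\in T(\btau)$.

\begin{definition}[Pareto]
On a given domain, $W$ satisfies \textbf{weak Pareto} at $\btau$ if $W(X)\ge W(Y)$ whenever $Q_{\tau_i}[X]\ge Q_{\tau_i}[Y]$ for all $i$. It satisfies \textbf{strong Pareto} if, in addition, the social inequality is strict whenever one of these individual inequalities is strict.
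\end{definition}

\subsection{L\'evy markets}

The cumulative gains of $m\ge1$ assets, in units of the riskless asset, follow a L\'evy process $L=(L_r)_{r\ge0}$ in $\R^m$. Its characteristic exponent $\Psi$ is defined by $\mathbb E e^{i\xi'L_r}=e^{r\Psi(\xi)}$, and its L\'evy measure is $\Pi$. Throughout the paper we assume that
\begin{equation}\label{eq:standing}
 L\text{ is not deterministic, and }\ \mathbb E|L_1|^p<\infty\ \text{ for some }p\in(0,1].
\end{equation}
A \emph{mandate} lists dates $0=r_0<\dots<r_l$ and holdings $w_1,\dots,w_l\in\R^m$, all fixed in advance. The domain $\X_L$ consists of the acts
\[
 X=c+\sum_{j=1}^l w_j'(L_{r_j}-L_{r_{j-1}}),\qquad c\in\R .
\]
All Pareto statements below refer to $\X_L$. The index $r$ can also be read as the volume of a book of independent risks. The market is \emph{symmetric} if every act in $\X_L$ is symmetrically distributed about some point, and \emph{asymmetric} otherwise.

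\begin{definition}[Power-sum market]
The market is \textbf{power-sum} if there are finitely many $s_j\in\C$ and integers $k_j\ge0$, and functions $a_j:\R^m\to\C$, such that
\[
 \Psi(t\xi)=\sum_j a_j(\xi)\,t^{s_j}(\log t)^{k_j}
 \qquad\forall t>0,\ \xi\in\R^m .
\]
\end{definition}

Finite sums of independent stable processes, with any indices and skewness, are power-sum. Complex powers also occur. Take one asset, no Brownian part, and L\'evy density $|y|^{-1-\alpha}g(\log|y|)$, where $0<\alpha<2$ and $g$ is positive, continuous and periodic. This market is power-sum exactly when $g$ is a trigonometric polynomial.

\subsection{Attainable quantile vectors}

Let $U\subset(0,1)$ be a finite set that contains $1/2$ and is invariant under $u\mapsto1-u$. Every finite set of levels lies in such a set. Define
\[
 \Y_U=
 \begin{cases}
 \R^U, & \text{if the market is asymmetric},\\
 \{y\in\R^U:y_u+y_{1-u}=2y_{1/2}\ \ \forall u\in U\}, & \text{if it is symmetric}.
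 \end{cases}
\]

\begin{theorem}[Freedom of quantile levels]
\label{thm:freedom}
Suppose the market is not power-sum. For every such $U$, the closure of
\[
 \bigl\{(Q_u[X])_{u\in U}:X\in\X_L\bigr\}
\]
contains a nonempty open subset of $\Y_U$. If $L$ has a nonzero Brownian part, this remains true when all mandates must end by a fixed positive date.
\end{theorem}

Thus symmetry is the only possible source of an identity among finitely many quantiles. The levels need not be generic, and a single risky asset is enough.

\section{Aggregation results}
\label{sec:results}

\subsection{Pareto support in a market}

\begin{theorem}[Market Pareto support]
\label{thm:support}
Suppose the market is not power-sum. Let $\btau$ be any profile and $\mu$ any finite spectrum.
\begin{enumerate}[label=(\roman*)]
\item In an asymmetric market, $W_\mu$ satisfies weak Pareto at $\btau$ if and only if $\mu(T(\btau))=1$.
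\item In a symmetric market, if $W_\mu$ satisfies weak Pareto at $\btau$, then there is a probability measure $\lambda$ on $T(\btau)$ such that $\mu-\lambda$ is invariant under $u\mapsto1-u$. The converse holds if all acts have continuous quantile functions, and then $W_\mu=W_\lambda$ on $\X_L$.
\end{enumerate}
\end{theorem}

The continuity condition in (ii) holds, for example, when the Brownian covariance matrix is nonsingular. Under it, phantom mass has no effect on any decision, because the same evaluation can be written with the members' levels alone. The necessity statements remain true on any larger domain, including one that allows adaptive trading.

\subsection{Consequences for representation and voting}

\begin{corollary}
\label{cor:representative}
Suppose the market is not power-sum.
\begin{enumerate}[label=(\roman*)]
\item If a nondictatorial representative $Q_{\tau_0}$ satisfies weak Pareto at $\btau$, then the market is symmetric, $\tau_0=1/2$, and two members' levels add up to one.
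\item If a finite spectrum $\lambda\ne\delta_{\tau_0}$ satisfies $W_\lambda=Q_{\tau_0}$ on $\X_L$, then the market is symmetric, $\tau_0=1/2$, and $\lambda$ is symmetric about $1/2$.
\end{enumerate}
\end{corollary}

Part (ii) concerns the exact reduction that holds for all weights in an elliptical market. Outside the power-sum class, it fails for every nondegenerate weighting of downside levels.

\begin{corollary}
\label{cor:rankings}
Suppose the market is not power-sum. Let $\tau_1,\dots,\tau_n$ be distinct, and at most $1/2$ if the market is symmetric. Every profile of $n$ strict rankings of $k$ alternatives is induced by these levels on some menu of $k$ acts in $\X_L$.
\end{corollary}

The ordering of members from cautious to bold therefore gives no protection against majority cycles. Also, any six distinct downside levels induce all six strict rankings of some three-act menu. When members report one of these six levels, the theorem of \citet{Gibbard1973} and \citet{Satterthwaite1975} applies: every deterministic strategy-proof rule onto that menu is dictatorial.

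\subsection{A possibility result}

The hypothesis of Theorem~\ref{thm:support} is necessary.

\begin{theorem}[Phantom levels in power-sum markets]
\label{thm:possibility}
Suppose the market is power-sum. There is a profile $\btau$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Let $\lambda$ be uniform on $T(\btau)$. For every $\tau_0\in(0,1)$ and all sufficiently small $\varepsilon>0$, the spectrum $(1-\varepsilon)\lambda+\varepsilon\delta_{\tau_0}$ satisfies strong Pareto at $\btau$.
\item If the market is symmetric, $Q_{\tau_0}$ satisfies strong Pareto at $\btau$ for every $\tau_0$ in an open interval around $1/2$.
\end{enumerate}
\end{theorem}

Choose $\tau_0\ne1/2$ so that neither $\tau_0$ nor $1-\tau_0$ belongs to $T(\btau)$. The spectrum in (i) then violates the support conditions in both parts of Theorem~\ref{thm:support}. Hence those conditions are necessary for weak Pareto, at all profiles and finite spectra, if and only if the market is not power-sum.

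\section{Investment applications}
\label{sec:applications}

\subsection{Standard jump models}

A simple test on the L\'evy measure covers the usual models. For them the spectrum need not be finite.

\begin{proposition}[Jump markets]
\label{prop:jumps}
Suppose $\Pi\ne0$ and $\int|y|^\beta\,\Pi(dy)<\infty$ for some $\beta\in(0,2]$. Then the market is not power-sum, and Theorem~\ref{thm:support} holds for every spectrum with compact support in $(0,1)$.
\end{proposition}

The case $\beta=2$ covers every finite-variance market with jumps, including the Merton, Kou, variance gamma and normal inverse Gaussian models \citep{ContTankov2004}. Small $\beta$ covers jump diffusions with Pareto jumps of any tail index. The jumps may be arbitrarily small or rare.

\subsection{Markets in which every committee can compromise}

\begin{proposition}[Stable markets]
\label{prop:stable}
The following conditions are equivalent.
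\begin{enumerate}[label=(\roman*)]
\item Every profile with at least two distinct levels has a nondictatorial representative satisfying weak Pareto.
\item There is a symmetric stable variable $Z$, possibly normal, such that every act has the law of $c+\gamma Z$ for some $c\in\R$ and $\gamma\ge0$.
\end{enumerate}
\end{proposition}

The table records which heterogeneous committees have a Paretian representative that is neither a dictator nor the median.
\begin{center}
\begin{tabular}{lcl}
\toprule
gain process & power-sum & committees\\
\midrule
Brownian motion, or symmetric stable & yes & all\\
Brownian motion plus independent Cauchy & yes & some, but not all\\
finite variance, with jumps & no & none\\
jump diffusion with Pareto jumps & no & none\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion and further research}
\label{sec:conclusion}

In a long--short L\'evy market with a moment of positive order, the scope for compromise can be read from the characteristic exponent. If the exponent is a power sum, some committee can put weight on levels that none of its members holds. Otherwise ordinary trading moves finitely many quantiles independently, subject only to symmetry, and unanimity ties every finite spectrum to the members' levels.

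Several cases remain open. The proof uses short sales to separate the real and imaginary parts of the exponent, so long-only mandates need another argument. It also uses infinite divisibility to add a small amount of a risk. Spectra with infinite support are treated only under the hypothesis of Proposition~\ref{prop:jumps}. Finally, the results concern exact Pareto consistency, and they do not bound the size of the violations under a leverage limit.

\appendix
\section{Appendix}

\subsection{Notation and the derivative of a quantile}

The letters $c$ and $C$ denote positive constants in estimates. The \emph{exponent} of an act is its log-characteristic function
\[
 v(t)=ic_0t+\sum_j(r_j-r_{j-1})\Psi(tw_j),\qquad t>0,
\]
where $c_0$ is its cash term. The exponents form a convex cone $\Cone$. It contains $i\R t$ and is closed under dilations $v\mapsto v(a\,\cdot)$, $a>0$. Short sales make it closed under complex conjugation. Hence
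\[
 V:=\Cone-\Cone=E\oplus iO,\qquad E=\Re V,\qquad O=\Im V=\Im\Cone .
\]
The real spaces $E$ and $O$ are dilation invariant. The market is symmetric exactly when $O=\R t$. By \eqref{eq:standing} and the L\'evy--Khintchine formula, every $v\in V$ satisfies
\begin{equation}\label{eq:growth}
 |v(t)|\le C_v(t^p+t^2).
\end{equation}

The market is power-sum exactly when $\dim V<\infty$. One direction is immediate. For the other, the maps $v\mapsto v(e^z\,\cdot)$ form a continuous one-parameter matrix group on $V$. Writing it in Jordan form and evaluating at $t=1$ gives the required expression.

Consider a convex set of log-characteristic functions $\psi$ in a finite-dimensional space of functions satisfying \eqref{eq:growth}. Suppose that $|e^{\psi(t)}|\le Ce^{-ct^p}$ locally uniformly in $\psi$, and that the density $f_\psi$ is positive at every quantile $q_u(\psi)$. The inversion formula of \citet{GilPelaez1951} is
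\[
 F_\psi(x)=\frac12-\frac1\pi\int_0^\infty\Im\bigl(e^{\psi(t)-itx}\bigr)\frac{dt}t .
\]
By dominated convergence and implicit differentiation, $q_u$ is differentiable along segments, including one-sidedly at their ends. Its derivative in the direction $h$ is
\begin{equation}\label{eq:derivative}
 D_u^\psi(h)=\frac1{\pi f_\psi(q_u(\psi))}\int_0^\infty\Im\bigl(h(t)e^{\psi(t)-itq_u(\psi)}\bigr)\frac{dt}t .
\end{equation}
This expression is jointly continuous in $(u,\psi,h)$, and it defines a linear functional of $h\in V$.

\subsection{A stable benchmark}

\begin{lemma}\label{lem:stable}
There are $\alpha\in[p,2]$ and real $e_n\in\Cone$ such that $e_n(t)\to-t^\alpha$ for all $t>0$.
\end{lemma}

\begin{proof}
Choose $\xi$ such that $\xi'L$ is not deterministic, and put $\phi(t)=-\Re\Psi(t\xi)\ge0$. Then $-\phi\in\Cone$, and $ct^2\le\phi(t)\le Ct^p$ for small $t$. Therefore
\[
 \alpha:=\sup\Bigl\{\beta:\int_0^1\phi(a)a^{-\beta}\frac{da}a<\infty\Bigr\}\in[p,2].
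\]
As in \citet{Patterson1976}, we force divergence with a weight that changes slowly. For $\delta>0$ and $N\ge1$, let $\rho(a)=\min\{a^{-\delta},N^{2\delta}a^\delta\}$ and
\[
 A_N(t)=\int_0^1\phi(at)a^{-\alpha}\rho(a)\frac{da}a
 =t^\alpha\int_0^t\phi(a)a^{-\alpha}\rho(a/t)\frac{da}a .
\]
By the definition of $\alpha$, this is finite and $A_N(1)\to\infty$ as $N\to\infty$. The part of the last integral between $1$ and $t$ is bounded in $N$. Moreover, $|\log\rho(a/t)-\log\rho(a)|\le\delta|\log t|$. It follows that
\[
 \limsup_{N\to\infty}\Bigl|\log\frac{A_N(t)}{t^\alpha A_N(1)}\Bigr|\le\delta|\log t|,
\]
uniformly on compact subsets of $(0,\infty)$. On such sets, truncated Riemann sums approximate $-A_N/A_N(1)$ by elements of $\Cone$. A diagonal sequence with $\delta\to0$ completes the proof.
\end{proof}

Fix this $\alpha$. For $v\in\Cone$, the law with exponent $-t^\alpha+v$ is a convolution with a symmetric stable law. It has an everywhere positive density, so \eqref{eq:derivative} applies. By L\'evy's continuity theorem it is the weak limit of the acts with exponents $e_n+v$. Their quantiles converge locally uniformly on $(0,1)$.

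\subsection{Dilation-invariant spaces}

A \emph{kernel} is a continuous $K:(0,\infty)\to\C$ such that $(1+t)^NK(t)$ is bounded for every $N$. Write
\[
 \langle h,K\rangle=\int_0^\infty h(t)K(t)\frac{dt}t,\qquad \widetilde K(s)=\langle t^s,K\rangle .
\]
The Mellin transform $\widetilde K$ is analytic for $\Re s>0$ and bounded on closed vertical strips there. It is not identically zero unless $K=0$. We say that $K$ \emph{annihilates} $H$ if $\langle h,K\rangle=0$ for all $h\in H$. For continuous $h$ satisfying \eqref{eq:growth}, the Carleman transform is
\[
 \Gamma_h(s)=\int_0^1h(t)t^{-s}\frac{dt}t\quad(\Re s<p),\qquad
 \Gamma_h(s)=-\int_1^\infty h(t)t^{-s}\frac{dt}t\quad(\Re s>2).
\]

\begin{lemma}\label{lem:carleman}
Suppose a kernel $K\ne0$ annihilates all dilates of $h$. Then $\Gamma_h$ extends to a meromorphic function on $\C$. Each pole of order $k$ lies in $p\le\Re s\le2$ and is a zero of $\widetilde K$ of order at least $k$. If there are no poles, then $h=0$.
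\end{lemma}

\begin{proof}
Let $h_0$ and $h_\infty$ be the restrictions of $h$ to $t\le1$ and $t>1$, extended by zero. Put
\[
 g(a)=\langle h_0(a\,\cdot),K\rangle=-\langle h_\infty(a\,\cdot),K\rangle .
\]
The first expression shows that $g$ is bounded. The second shows that $g(a)=O(a^N)$ as $a\to0$, for every $N$. Thus $G(s)=\int_0^\infty g(a)a^{-s}\,da/a$ is analytic for $\Re s>0$ and bounded on closed vertical strips there. By Fubini's theorem, $G=\Gamma_h\widetilde K$ both for $0<\Re s<p$ and for $\Re s>2$. The quotient $G/\widetilde K$ gives the extension and the statement about poles.

Suppose $\Gamma_h$ is entire. On the strip $p/4<\Re s<4$, of width $\ell=4-p/4$, it is an analytic quotient of bounded functions. It therefore belongs to the Nevanlinna class. An analytic function of that class on the unit disc has log-modulus at most $C/(1-|z|)$. By conformal mapping,
\[
 \log|\Gamma_h(\sigma+i\omega)|\le Ce^{\pi|\omega|/\ell},\qquad p/2\le\sigma\le3 .
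\]
This last strip has width less than $\ell$, and $\Gamma_h$ is bounded on its boundary and outside it. By the Phragm\'en--Lindel\"of theorem, $\Gamma_h$ is bounded on $\C$. It tends to zero as $s\to+\infty$, so it vanishes. Uniqueness of the Laplace transform gives $h=0$.
\end{proof}

\begin{lemma}\label{lem:spectrum}
\begin{enumerate}[label=(\roman*)]
\item Let $H\in\{E,O\}$ be infinite dimensional, and let a kernel $K\ne0$ annihilate $H$. Then the zeros of $\widetilde K$ in $p\le\Re s\le2$ have imaginary parts that are unbounded both above and below.
\item Suppose the market is asymmetric. There is a function $b$ that is annihilated by every kernel annihilating $O$, and has one of the forms
\begin{equation}\label{eq:b}
 b(t)=t^\beta\quad(p\le\Re\beta\le2,\ \beta\ne1),\qquad b(t)=t\log t .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:carleman}, the linear map sending $h\in H$ to the principal parts of $\Gamma_h$ is injective. The order of a pole is bounded by the order of the zero of $\widetilde K$ at that point. Hence infinitely many points occur as poles. They form a discrete set, which is invariant under conjugation because the functions in $H$ are real.

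(ii) If only the zero kernel annihilates $O$, take $b(t)=t^2$. Otherwise Lemma~\ref{lem:carleman} applies to the complex span of $O$, which has dimension at least two. By injectivity, some $\Gamma_h$ has a pole at a point $\beta\ne1$ or a multiple pole at $1$. Since $\Gamma_h$ does not depend on $K$, every kernel annihilating $O$ satisfies $\widetilde K(\beta)=0$ in the first case and $\widetilde K'(1)=0$ in the second.
\end{proof}

\subsection{Mellin transforms of quantile kernels}

For $\Re s>0$ and $x\in\R$, let
\[
 I(s,x)=\int_0^\infty t^se^{-t^\alpha-ixt}\frac{dt}t .
\]
Complex powers of $t$ are taken on the Riemann surface of the logarithm. The next two lemmas hold for every $\alpha\in(0,2]$.

\begin{lemma}\label{lem:saddle}
Fix $x\ge0$. There are $J=J(\omega)\ne0$ and $t_0=t_0(\omega)=|t_0|e^{i\theta}$ such that, as $\omega\to+\infty$, uniformly for $\zeta$ in compact subsets of $\Re\zeta>0$:
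\begin{enumerate}[label=(\alph*)]
\item $I(\zeta+i\omega,x)=Jt_0^\zeta\bigl(1+O(1/\omega)\bigr)$;
\item if $x>0$, then $I(\zeta+i\omega,x')=o(|J|)$ for each real $x'<x$;
\item $\theta$ is positive and bounded, $|t_0|\theta\to\infty$, and $\omega\theta\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
When $\alpha\ge1$ we prove (a) for every real $x$. The saddle points of $i\omega\log t-t^\alpha-ixt$ solve $\alpha t^\alpha+ixt=i\omega$. After rescaling $t$, the implicit function theorem gives a solution $t_0$ in each of the following cases.
\begin{enumerate}[label=\arabic*.]
\item If $\alpha>1$ or $x=0$, then $t_0\sim(\omega/\alpha)^{1/\alpha}e^{i\pi/(2\alpha)}$. Put $\kappa=\alpha$.
\item If $\alpha=1$, then $t_0=i\omega/(1+ix)$. Put $\kappa=1$.
\item If $\alpha<1$ and $x>0$, then $t_0\sim\omega/x$ and $\Im t_0\sim\alpha\omega^\alpha/x^{1+\alpha}$. Put $\kappa=1$.
\end{enumerate}
These formulas give (c). The solution is smooth in $x$, with locally uniform asymptotics, for $x\in\R$ when $\alpha\ge1$ and for $x>0$ when $\alpha<1$.

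Substitute $t=t_0e^z$ and put $\eta=\alpha t_0^\alpha/(i\omega)$. The phase becomes $\Phi+i\omega\chi(z)$, where
\[
 \Phi=i\omega\log t_0-t_0^\alpha-ixt_0,\qquad
 \chi(z)=z-\eta\,\frac{e^{\alpha z}-1}\alpha-(1-\eta)(e^z-1).
\]
We have $\chi(0)=\chi'(0)=0$. In case 1, $\eta\to1$, with $\eta=1$ if $x=0$. In case 2, $\chi$ does not depend on $\eta$. In case 3, $\eta\to0$. So in every case $\chi$ tends to $\chi_*(z)=z-(e^{\kappa z}-1)/\kappa$.

Fix a small $\delta>0$ and move the path of integration to
\[
 z=a+iy,\qquad y=-\delta\tanh a,\qquad a\in\R .
\]
The left end contributes nothing because $\Re\zeta>0$. At the right end, $\arg t$ moves from $0$ to $\theta-\delta$, and the integrand decays throughout this sector for large $\omega$. Indeed, the sector lies in $|\arg t|<\pi/(2\alpha)$ in case 1, in $|\arg((1+ix)t)|<\pi/2$ in case 2, and in $-\delta\le\arg t\le0$ in case 3.

On the new path,
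\[
 \Re(i\chi_*(z))=y\Bigl(e^{\kappa a}\,\frac{\sin\kappa y}{\kappa y}-1\Bigr)\le-cM(a),
 \qquad
 M(a)=\begin{cases}\min\{a^2,1\},&a\le1,\\ e^{\kappa a},&a>1,\end{cases}
\]
because $1-\delta^2\min\{a^2,1\}\le\sin(\kappa y)/(\kappa y)\le1$. The difference $\chi-\chi_*$ is zero if $x=0$ or $\alpha=1$. Otherwise $\kappa=\max\{\alpha,1\}$, and the difference is $o(1)$ times $(e^{\alpha z}-1)/\alpha-(e^z-1)=O(M(a))$. Thus the same inequality holds for $\chi$, with a smaller $c$.

Laplace's method now applies uniformly. The path outside a neighborhood of $a=0$ contributes $O(e^{-c\omega})$. Inside it, rescale $a$ by $\omega^{-1/2}$ and expand. The terms of relative order $\omega^{-1/2}$ are odd and integrate to zero. This gives (a) with
\[
 J=e^\Phi\Bigl(\frac{2\pi}{-i\omega\chi''(0)}\Bigr)^{1/2},\qquad \chi''(0)\to-\kappa .
\]

For (b), the saddle equation gives $\partial\Phi/\partial x=-it_0$. Hence
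\[
 \frac{\partial\Re\Phi}{\partial x}=\Im t_0\ge c\,\omega^{\min\{\alpha,1/\alpha\}}
\]
locally uniformly on the ranges of $x$ stated above. Since $|t_0|$ grows polynomially, integration from $x'$ to $x$ proves (b) if $\alpha\ge1$ or $x'>0$. If $\alpha<1$ and $x'\le0$, rotation to $\arg t=\pi/2$ gives $I(\zeta+i\omega,x')=O(e^{-\pi\omega/2})$. At $x>0$, on the other hand,
\[
 \Re\Phi=-\omega\theta-\Re t_0^\alpha+x\Im t_0=O(\omega^\alpha).
\]
So (b) holds in this case too.
\end{proof}

Let $0=x_0<x_1<\dots<x_k$ and $d_0,\dots,d_k\in\C$. Given a function $b$, consider two lists of $2k+1$ kernels:
\begin{align}
 &e^{-t^\alpha}(b(t)-d_jt)\cos x_jt\quad(0\le j\le k),
 &&e^{-t^\alpha}\sin x_jt\quad(1\le j\le k);\label{eq:listE}\\
 &e^{-t^\alpha}(b(t)-d_jt)\sin x_jt\quad(1\le j\le k),
 &&e^{-t^\alpha}\cos x_jt\quad(0\le j\le k).\label{eq:listO}
\end{align}

\begin{lemma}\label{lem:independent}
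Let $b$ be as in \eqref{eq:b}, and let $H\in\{E,O\}$ be infinite dimensional. No nontrivial complex linear combination of the kernels in one of these lists annihilates $H$.
\end{lemma}

\begin{proof}
Let $K$ be such a combination, and let $j$ be the largest index that occurs in it. Put $x=x_j$ and $d=d_j$. Expanding the sines and cosines gives
\[
 K(t)=e^{-t^\alpha}\Bigl(\bigl[A(b(t)-d\,t)+B\bigr]e^{-ixt}+\sum_{x'<x}P_{x'}(t)e^{-ix't}\Bigr),
\]
where $(A,B)\ne(0,0)$ and each $P_{x'}$ is a combination of $1$, $t$ and $b$. The sum is finite, and it is empty if $x=0$.

The conjugate $\overline K$ is a combination of the same kind, with $\bar b$ and $\bar d_j$, and it annihilates $H$ exactly when $K$ does. So if $b(t)=t^{1+i\gamma}$ with real $\gamma\ne0$, we may assume that
\begin{equation}\label{eq:sign}
 \gamma>0\ \text{ if }|d|\ge1,\qquad \gamma<0\ \text{ if }|d|<1 .
\end{equation}

Apply Lemma~\ref{lem:saddle} to each term. For $b(t)=t\log t$, differentiate (a) and (b) in $\zeta$ using Cauchy's estimate. Uniformly for $p\le\sigma\le2$,
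\begin{equation}\label{eq:asymptotic}
 \frac{\widetilde K(\sigma+i\omega)}{Jt_0^\sigma}
 =A\Bigl[b(t_0)-d\,t_0+O\Bigl(\frac{|b(t_0)|+|d\,t_0|}\omega\Bigr)\Bigr]+B+o(1).
\end{equation}
If $A=0$, this tends to $B\ne0$. If $A\ne0$, we claim that the bracket tends to infinity in modulus. Unless $b(t)=t^{1+i\gamma}$, one of the terms $b(t_0)$ and $d\,t_0$ tends to infinity and dominates the other. In the remaining case, \eqref{eq:sign} gives
\[
 |b(t_0)-d\,t_0|\ge|t_0|\,\bigl|e^{-\gamma\theta}-|d|\bigr|\ge|t_0|\,|e^{-\gamma\theta}-1|\ge c|t_0|\theta .
\]
By Lemma~\ref{lem:saddle}(c), this tends to infinity and dominates the error $O(|t_0|/\omega)$.

Thus \eqref{eq:asymptotic} is nonzero for all large $\omega$ and all $\sigma\in[p,2]$. By Lemma~\ref{lem:spectrum}(i), $K$ does not annihilate $H$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:freedom}}

\begin{proof}
Write $U=\{u_j,1-u_j:0\le j\le k\}$, where $1/2=u_0<u_1<\dots<u_k$. Let $\psi_0(t)=-t^\alpha$, let $f$ be the corresponding density, and put $x_j=q_{u_j}(\psi_0)$. We first find $\psi\in\psi_0+\Cone$ such that $h\mapsto(D_u^\psi(h))_{u\in U}$ maps $V$ onto $\Y_U$.

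\emph{Symmetric markets.} Here $O=\R t$, so $E$ is infinite dimensional. All laws with exponent in $\psi_0+\Cone$ have quantile vectors in $\Y_U$. It therefore suffices to show that the functionals $D_{u_j}^{\psi_0}$, $0\le j\le k$, are independent. Suppose $\sum_jc_jD_{u_j}^{\psi_0}=0$. By \eqref{eq:derivative}, the kernel
\[
 e^{-t^\alpha}\sum_{j\ge1}\frac{c_j}{f(x_j)}\sin x_jt
\]
annihilates $E$. Lemma~\ref{lem:independent} gives $c_j=0$ for $j\ge1$. The cash direction $h(t)=it$ has $D_u^{\psi_0}(h)=1$, so $c_0=0$ as well.

\emph{Asymmetric markets.} Let $H$ be one of $E$ and $O$ that is infinite dimensional. We use the directions $h\in E$ if $H=E$, and the directions $ih$ with $h\in O$ if $H=O$. Take $v=a+ib\in\Cone$, so that $a\le0$, and let $\psi=\psi_0+\varepsilon v$. Write
\[
 q_{u_j}(\psi)=m_j+\ell_j,\qquad q_{1-u_j}(\psi)=m_j-\ell_j,\qquad \vartheta_j(t)=\varepsilon b(t)-m_jt .
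\]
Then $\ell_0=0$. As $\varepsilon\downarrow0$, formula \eqref{eq:derivative} gives $\ell_j\to x_j$ and
\[
 \frac{m_j}\varepsilon\longrightarrow d_j(b):=\frac{\langle b,e^{-t^\alpha}\cos x_jt\rangle}{\pi f(x_j)} .
\]

Up to positive factors, the $2k+1$ functionals $D_u^\psi$ act on $H$ through the kernels
\[
 e^{-t^\alpha+\varepsilon a}\sin(\vartheta_j\mp\ell_jt)\quad(H=E),\qquad
 e^{-t^\alpha+\varepsilon a}\cos(\vartheta_j\mp\ell_jt)\quad(H=O).
\]
For each $j\ge1$, replace the two kernels by their sum and difference. The trigonometric factors become multiples of $\sin\vartheta_j\cos\ell_jt$ and $\cos\vartheta_j\sin\ell_jt$ if $H=E$, and of $\sin\vartheta_j\sin\ell_jt$ and $\cos\vartheta_j\cos\ell_jt$ if $H=O$. Divide every kernel containing $\sin\vartheta_j$ by $\varepsilon$. As $\varepsilon\downarrow0$ we obtain, up to nonzero constants, list \eqref{eq:listE} if $H=E$ and list \eqref{eq:listO} if $H=O$, with $d_j=d_j(b)$. The pairings with elements of $H$ converge by dominated convergence.

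For $h_1,\dots,h_{2k+1}\in H$, let $\Delta(b)$ be the determinant of their pairings with the limiting list. If $\Delta(\Im v)\ne0$, the functionals $D_u^\psi$ are independent for all small $\varepsilon>0$. It remains to choose $v$ and the $h_l$.

Let $b_*$ be the function in Lemma~\ref{lem:spectrum}(ii). By Lemma~\ref{lem:independent}, we can choose the $h_l$ so that $\Delta(b_*)\ne0$. With this choice fixed, $\Delta(b)$ is a polynomial in finitely many pairings $\langle b,K_i\rangle$ with fixed kernels $K_i$. Every combination of the $K_i$ that annihilates $O$ also annihilates $b_*$. By linear algebra, some element of the complex span of $O$ has the same pairings as $b_*$. So $\Delta$ does not vanish identically on that span. Being a polynomial, it does not vanish identically on $O=\Im\Cone$. This gives the required $v$.

\emph{An open set of quantile vectors.} In either case, choose $v_1,\dots,v_N\in\Cone$ whose images under $(D_u^\psi)_{u\in U}$ span $\Y_U$. The map
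\[
 (\varepsilon_1,\dots,\varepsilon_N)\longmapsto\Bigl(q_u\bigl(\psi+\textstyle\sum_l\varepsilon_lv_l\bigr)\Bigr)_{u\in U}
\]
is a $C^1$ submersion into $\Y_U$ at interior points of the positive orthant near zero. Its image therefore contains an open subset of $\Y_U$. By Lemma~\ref{lem:stable}, every point of the image is a limit of quantile vectors of acts in $\X_L$.

\emph{A fixed terminal date.} Suppose $\xi'L$ has Brownian variance $\sigma^2>0$. In place of Lemma~\ref{lem:stable}, use $\alpha=2$ and
\[
 e_n(t)=\frac{\Psi(nt\xi)+\Psi(-nt\xi)}{n^2\sigma^2}\longrightarrow-t^2 .
\]
These mandates take time $2/(n^2\sigma^2)\to0$. The other exponents used above, $\varepsilon v$ and $\varepsilon_lv_l$, take time proportional to $\varepsilon$ and $\varepsilon_l$. These numbers can be chosen arbitrarily small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:support} and the corollaries}

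\begin{proof}[Proof of Theorem \ref{thm:support}]
Choose $U$ to contain $T(\btau)$ and the support of $\mu$. By Theorem~\ref{thm:freedom}, the closure of the set of vectors $(Q_u[X]-Q_u[Y])_{u\in U}$ contains a neighborhood of zero in $\Y_U$. Since acts can be rescaled, it contains all of $\Y_U$.

Assume weak Pareto. If $y\in\Y_U$ is strictly positive on $T(\btau)$, approximation gives $\int y\,d\mu\ge0$. Adding a small constant extends this to all $y\in\Y_U$ that are nonnegative on $T(\btau)$. By Farkas' lemma, there is a nonnegative measure $\lambda$ on $T(\btau)$ such that $\mu-\lambda$ vanishes on $\Y_U$. Constant vectors show that $\lambda$ has mass one. In an asymmetric market this gives $\mu=\lambda$. In a symmetric market, $\mu-\lambda$ vanishes on all vectors that are odd about $1/2$, so it is reflection invariant.

Sufficiency in (i) is immediate. In (ii), a symmetric act with a continuous quantile function satisfies $Q_u+Q_{1-u}=2Q_{1/2}$. Integrating against the reflection-invariant measure $\mu-\lambda$, which has total mass zero, gives $W_\mu=W_\lambda$.
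\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:representative} and \ref{cor:rankings}]
In both parts of Corollary~\ref{cor:representative}, the preceding argument shows that $\delta_{\tau_0}-\lambda$ vanishes on $\Y_U$ for a probability measure $\lambda\ne\delta_{\tau_0}$. The market is therefore symmetric. If $\tau_0\ne1/2$, reflection invariance gives $\lambda(\{\tau_0\})=1+\lambda(\{1-\tau_0\})$, which is impossible. So $\tau_0=1/2$ and $\lambda$ is symmetric. In part (i), $\lambda$ is carried by $T(\btau)$, which must then contain a pair $u,1-u$.

For Corollary~\ref{cor:rankings}, project the open set of Theorem~\ref{thm:freedom} onto the coordinates $\tau_1,\dots,\tau_n$. The image contains an open box in $\R^n$. Choose $k$ points of the box whose coordinates have the prescribed strict orders, and approximate them by acts.
\end{proof}

\subsection{Proof of Theorem \ref{thm:possibility}}

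\begin{proof}
Now $V$ is finite dimensional. For $v\in V$, the function $v(e^z)$ is a finite sum of terms $z^ke^{sz}$, and \eqref{eq:growth} forces $\Re s>0$ in each of them. Use the norm $\|v\|=\sup_{0<t\le1}|v(t)|$. By \eqref{eq:growth} and finite dimensionality,
\begin{equation}\label{eq:dilation}
 \|v(a\,\cdot)\|\le Ca^p\|v\|\quad(a\le1),\qquad
 \|v(a\,\cdot)\|\ge ca^p\|v\|\quad(a\ge1).
\end{equation}
The closure $\overline\Cone$ in $V$ consists of exponents of infinitely divisible laws. The nondegenerate ones form the convex set $\Omega=\{v\in\overline\Cone:\Re v\ne0\}$.

\emph{Regularity.} Let $e\in\overline\Cone$ be real and nonzero. If $e(1)=0$, the law is a lattice law and $e$ is periodic, contrary to \eqref{eq:dilation}. Compactness of the unit sphere thus gives $-e(1)\ge c\|e\|$. Applying this to the dilates of $\Re v$ gives
\[
 -\Re v(t)\ge c\|\Re v\|\,t^p,\qquad t\ge1,\ v\in\Omega .
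\]
\citet{Sharpe1969} proves that if all positive powers of an infinitely divisible characteristic function are integrable, then the zero set of its continuous density is empty or a closed half-line. Every law in $\Omega$ therefore has a continuous, strictly increasing quantile function, and \eqref{eq:derivative} applies on $\Omega$.

\emph{Injectivity of the derivative.} Let $v\in\Omega$ and $0\ne h\in V$. We claim that $D_u^v(h)\ne0$ for some $u$. Suppose not, and extend $v$ and $h$ to negative arguments by conjugation. Differentiating the integral in \eqref{eq:derivative} with respect to the quantile shows that the inverse Fourier transform of $he^v$ vanishes on the support of the law. Since $h\ne0$, the support is not $\R$. After a shift and possibly a reflection, it is $[0,\infty)$.

By the Paley--Wiener theorem, $e^v$ and $he^v$ are then boundary values of Hardy functions in the upper and lower half-planes, respectively. By boundary uniqueness, these functions are the analytic continuations of $e^v$ and $he^v$ from $t>0$. Comparing values on the negative axis gives
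\[
 e^{v(te^{i\pi})}=e^{\overline{v(t)}},\qquad
 h(te^{-i\pi})\,e^{v(te^{-i\pi})}=\overline{h(t)}\,e^{\overline{v(t)}},\qquad t>0 .
\]
As a function of $z=\log t$, the entire function $\exp\bigl(v(te^{i\pi})-v(te^{-i\pi})\bigr)$ is thus a quotient of entire functions of order at most one. By Hadamard's theorem its exponent is affine in $z$. That exponent tends to zero as $z\to-\infty$, so it vanishes. Hence $v$ is single valued and is a polynomial in $t$, of degree at most two by \eqref{eq:growth}. The law is then normal, which contradicts its support being a half-line. This proves the claim.

\emph{Compactness of comparisons.} Let $V_0$ be a complement of $i\R t$ in $V$. Take two acts with different laws. Rescaling both and adding a common constant multiplies the difference of their quantile functions by a positive number. By \eqref{eq:dilation} and continuity in the scale, we can do this so that their exponents satisfy
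\[
 v\in V_0,\qquad \|v\|+\|v'\|=1 .
\]
Let $\mathcal D$ be the set of the resulting functions
\[
 d(u)=\frac{q_u(v)-q_u(v')}{\|v-v'\|}.
\]
We show that every sequence in $\mathcal D$ has a subsequence converging locally uniformly on $(0,1)$ to a nonzero continuous function. Pass to a subsequence with $v_n\to v$ and $v_n'\to v'$. If $v\ne v'$, the assertion follows from weak convergence and continuity of the limiting quantile functions. If $v=v'$, then $v$ is a nonzero element of $V_0$, so $v\in\Omega$. We may assume that $(v_n-v_n')/\|v_n-v_n'\|\to h\ne0$. Integrating \eqref{eq:derivative} along the segment from $v_n'$ to $v_n$ gives $d_n(u)\to D_u^v(h)$ locally uniformly. This limit is nonzero by the claim.

\emph{The committee.} The closure of $\mathcal D$ is therefore compact, and it is covered by the open sets $\{d:d(u)\ne0\}$. So there are a finite set $T$ and $c>0$ such that $\max_{u\in T}|d(u)|\ge c$ for all $d\in\mathcal D$. Enlarge $T$ to be symmetric about $1/2$, and let $\btau$ list its elements.

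Suppose $d\in\mathcal D$ is nonnegative on $T$. Then $\int d(u)\,\lambda(du)\ge c/|T|$, while $|d(\tau_0)|$ is bounded on $\mathcal D$. For small $\varepsilon$ the social comparison is strictly positive, which proves (i). In a symmetric market, $d(1/2)=(d(u)+d(1-u))/2$ for every $u$, so $d(1/2)\ge c/2$. Equicontinuity of $\mathcal D$ at $1/2$ proves (ii). Acts with the same law are indifferent for all members and for society.
\end{proof}

\subsection{Proof of Proposition \ref{prop:jumps}}

\begin{proof}
The L\'evy--Khintchine formula can be written as
\[
 \Psi(t\xi)=ic_\xi t-\tfrac12\sigma_\xi^2t^2+j_\xi(t),\qquad
 j_\xi(t)=\int\bigl(e^{it\xi'y}-1-it\xi'y\,\mathbf 1_{\{\beta>1\}}\bigr)\Pi(dy).
\]
By dominated convergence, $j_\xi(t)/t^\beta$ is bounded and tends to zero as $t\to\infty$. Let $h$ be $\Re j_\xi$ or $\Im j_\xi$, and suppose a nonzero kernel annihilates all its dilates. The two integrals defining $\Gamma_h$ converge for $\Re s<\beta$ and $\Re s>\beta$, respectively. Also $\Gamma_h(\beta+\varepsilon+i\omega)=o(1/\varepsilon)$ as $\varepsilon\downarrow0$. So $\Gamma_h$ has no poles, and $h=0$ by Lemma~\ref{lem:carleman}.

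Suppose $K$ annihilates $E$. Dividing $\langle\Re\Psi(at\xi),K\rangle=0$ by $a^2$ and letting $a\to\infty$ gives $\sigma_\xi^2\widetilde K(2)=0$. Thus $K$ annihilates all dilates of $\Re j_\xi$, which is nonzero for some $\xi$. Hence $K=0$. In particular $E$ is infinite dimensional, and the market is not power-sum. If the market is asymmetric, some $\Im j_\xi\in O$ is nonzero, so only the zero kernel annihilates $O$ as well.

Let $\mu$ be a spectrum satisfying weak Pareto, and put $\psi_0(t)=-t^\alpha$. Suppose $h=v-v'$, with $v,v'\in\Cone$, has $D_u^{\psi_0}(h)>0$ on $T(\btau)$. For small $\varepsilon$, every member strictly prefers the law with exponent $\psi_0+\varepsilon v$ to the law with exponent $\psi_0+\varepsilon v'$. Approximate both by acts, apply Pareto, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. All limits are uniform on the support of $\mu$, so $\int D_u^{\psi_0}(h)\,d\mu(u)\ge0$. Adding cash and applying Farkas' lemma as before gives a probability measure $\lambda$ on $T(\btau)$ such that
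\[
 \int D_u^{\psi_0}(h)\,d(\mu-\lambda)(u)=0\qquad\forall h\in V .
\]

Let $\nu$ be the image of $\mu-\lambda$ under $u\mapsto q_u(\psi_0)$, divided by the stable density. By \eqref{eq:derivative}, the kernel $e^{-t^\alpha}\int\sin(tx)\,d\nu(x)$ annihilates $E$, and the kernel $e^{-t^\alpha}\int\cos(tx)\,d\nu(x)$ annihilates $O$. The first must vanish, so $\nu$ is even and $\mu-\lambda$ is reflection invariant. In an asymmetric market the second also vanishes, so $\mu=\lambda$. The sufficiency arguments in Theorem~\ref{thm:support} did not use finiteness of $\mu$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stable}}

\begin{proof}
Assume (ii), and choose $\tau_0\notin T(\btau)$ between the smallest and largest levels. As in \citet{Nguyen2026}, $Q_{\tau_0}$ is a fixed convex combination of the two extreme members' evaluations. So it satisfies weak Pareto.

Assume (i). Corollary~\ref{cor:representative}, applied to the profile $(1/4,1/3)$, shows that the market is power-sum. By the proof of Theorem~\ref{thm:possibility}, nonconstant acts have continuous, strictly increasing quantile functions. Comparing such an act with constants shows that a nondictatorial Paretian representative of two levels lies strictly between them.

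Let $X$ and $Y$ be nonconstant acts, and let $u<u'$. Shift and positively rescale $Y$ so that its quantiles agree with those of $X$ at $u$ and $u'$. The set of levels at which they agree is closed. By Pareto, it contains a level strictly between any two of its points. It therefore contains $[u,u']$. Enlarging the interval does not change the affine map, so $X$ and $Y$ have the same law up to location and positive scale.

Apply this to sums of independent copies of $X$, which are again acts. It shows that $X$ is stable. Applying it to $-X$ shows that $X$ is symmetric about some point. This proves (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Caragiannis et~al.(2025)]{CaragiannisFrankRoy2025}
Caragiannis, I., Frank, F., and Roy, S. (2025). Quantile agent utility and implications to randomized social choice. arXiv:2502.13772.

\bibitem[Carleman(1944)]{Carleman1944}
Carleman, T. (1944). \emph{L'int\'egrale de Fourier et questions qui s'y rattachent}. Almqvist \& Wiksell.

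\bibitem[Chamberlain(1983)]{Chamberlain1983}
Chamberlain, G. (1983). A characterization of the distributions that imply mean--variance utility functions. \emph{Journal of Economic Theory}, 29:185--201.

\bibitem[Chambers(2009)]{Chambers2009}
Chambers, C.~P. (2009). An axiomatization of quantiles on the domain of distribution functions. \emph{Mathematical Finance}, 19:335--342.

\bibitem[Cont and Tankov(2004)]{ContTankov2004}
Cont, R. and Tankov, P. (2004). \emph{Financial Modelling with Jump Processes}. Chapman \& Hall/CRC.

\bibitem[de~Castro and Galvao(2019)]{deCastroGalvao2019}
de~Castro, L. and Galvao, A.~F. (2019). Dynamic quantile models of rational behavior. \emph{Econometrica}, 87:1893--1939.

\bibitem[Eaton(1981)]{Eaton1981}
Eaton, M.~L. (1981). On the projections of isotropic distributions. \emph{Annals of Statistics}, 9:391--400.

\bibitem[Fama(1965)]{Fama1965}
Fama, E.~F. (1965). Portfolio analysis in a stable Paretian market. \emph{Management Science}, 11:404--419.

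\bibitem[Framstad(2026)]{Framstad2026}
Framstad, N.~C. (2026). Weighted selection from elliptical distributions: a stochastic representation and an application to portfolio separation. arXiv:2610.11822.

\bibitem[Gibbard(1973)]{Gibbard1973}
Gibbard, A. (1973). Manipulation of voting schemes: a general result. \emph{Econometrica}, 41:587--601.

\bibitem[Gil-Pelaez(1951)]{GilPelaez1951}
Gil-Pelaez, J. (1951). Note on the inversion theorem. \emph{Biometrika}, 38:481--482.

\bibitem[Harsanyi(1955)]{Harsanyi1955}
Harsanyi, J.~C. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. \emph{Journal of Political Economy}, 63:309--321.

\bibitem[Jacobsen et~al.(2009)]{JacobsenEtAl2009}
Jacobsen, M., Mikosch, T., Rosi\'nski, J., and Samorodnitsky, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. \emph{Annals of Applied Probability}, 19:210--242.

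\bibitem[Kagan et~al.(1973)]{KaganLinnikRao1973}
Kagan, A.~M., Linnik, Yu.~V., and Rao, C.~R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

\bibitem[Koldobsky(2009)]{Koldobsky2009}
Koldobsky, A. (2009). Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433.

\bibitem[Liu and Mao(2026)]{LiuMao2026}
Liu, P. and Mao, T. (2026). Risk diversification for infinitely divisible distributions. arXiv:2609.25452.

\bibitem[Manski(1988)]{Manski1988}
Manski, C.~F. (1988). Ordinal utility models of decision making under uncertainty. \emph{Theory and Decision}, 25:79--104.

\bibitem[Nguyen(2026)]{Nguyen2026}
Nguyen, V.-Q. (2026). Spectral aggregation of quantile preferences. arXiv:2606.30074.

\bibitem[Owen and Rabinovitch(1983)]{OwenRabinovitch1983}
Owen, J. and Rabinovitch, R. (1983). On the class of elliptical distributions and their applications to the theory of portfolio choice. \emph{Journal of Finance}, 38:745--752.

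\bibitem[Patterson(1976)]{Patterson1976}
Patterson, S.~J. (1976). The limit set of a Fuchsian group. \emph{Acta Mathematica}, 136:241--273.

\bibitem[Rostek(2010)]{Rostek2010}
Rostek, M. (2010). Quantile maximization in decision theory. \emph{Review of Economic Studies}, 77:339--371.

\bibitem[Satterthwaite(1975)]{Satterthwaite1975}
Satterthwaite, M.~A. (1975). Strategy-proofness and Arrow's conditions. \emph{Journal of Economic Theory}, 10:187--217.

\bibitem[Sharpe(1969)]{Sharpe1969}
Sharpe, M. (1969). Zeroes of infinitely divisible densities. \emph{Annals of Mathematical Statistics}, 40:1503--1505.

\end{thebibliography}

\end{document}
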